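# Best attainable rates for penalized splines over all placements of the knots

Claude

*Autonomous unpublished manuscript*

## SUMMARY

We determine how far the average mean squared error of a penalized spline of degree $p$ can be reduced by a nonrandom choice of its knots and its single penalty parameter. The design is roughly uniform. For truncated polynomials with a ridge penalty, we assume that the regression function has $2p+2$ continuous derivatives and that its $(p+1)$th derivative is nonzero at an endpoint. We find the exact order of the smallest error for every bound on the number of knots and on their mesh ratio. The familiar rate $n^{-(2p+2)/(2p+3)}$ improves to $n^{-(2p+3)/(2p+4)}$ with a bounded mesh ratio, and to $n^{-(4p+4)/(4p+5)}$ with explicit knots that accumulate at the boundary. No knots do better. For $p\ge1$ and unrestricted mesh ratio, the error has two breakpoints as a function of the number of knots. Derivative penalties of order $q\le p$ behave differently: if the $(p+1)$th derivative has no zero and the $q$th is nonzero at an endpoint, no knots improve on $n^{-(2p+2)/(2p+3)}$.

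*Some key words:* Boundary bias; Knot placement; Lower bound; Mean squared error; Penalized splines; Saturation.

## 1. INTRODUCTION

Claeskens et al. (2009) showed that a penalized spline of degree $p$ has average mean squared error $O(n^{-(2p+2)/(2p+3)})$ when the regression function has $p+1$ continuous derivatives. With a derivative penalty they obtained this rate for a small number of knots. With truncated polynomials and a ridge penalty they obtained it for both small and large numbers, and concluded that the two scenarios do not differ. The rate is minimax under their smoothness assumption. We ask whether the same estimators can do better for a smoother function, if the knots may be put anywhere.

The theory has since been extended in several directions. Xiao (2019) gave risk bounds for derivative, difference and ridge penalties in one framework. Huang & Su (2021) treated derivative penalties for general concave likelihoods and all combinations of degree, penalty order and smoothness; their best rate is again $n^{-(2p+2)/(2p+3)}$. Equivalent kernels were derived by Li & Ruppert (2008), Wang et al. (2011), Xiao et al. (2012) and Schwarz & Krivobokova (2016). With many knots and a penalty of order $m$, the pointwise mean squared error can be of order $n^{-4m/(4m+1)}$ in the interior, but convergence is slower at the boundary. This theory concerns knots whose spacings are of comparable size.

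For smoothing splines, the loss in the global rate due to boundary bias was described by Rice & Rosenblatt (1983) and Utreras (1988). Oehlert (1992) removed it by giving the penalty a weight that vanishes at the endpoints, and Wang et al. (2013) optimized an asymptotic error formula over weights. Hall & Opsomer (2005) studied the ridge penalty with a continuum of knots. For piecewise linear bases, Heiss et al. (2019) showed that, as the number of knots grows, it becomes a roughness penalty weighted by the reciprocal of the knot density. Our construction combines this observation with Oehlert's idea. Saturation of ridge regression with one fixed kernel is also known; see Neubauer (1997) and Li et al. (2023). Here the kernel changes with the knots, and a lower bound has to hold for all of them at once.

In this paper we give matching lower and upper bounds for the ridge-penalized estimator, jointly in the sample size, the number of knots and the mesh ratio. They hold for roughly uniform designs and each function in $C^{2p+2}$ whose $(p+1)$th derivative is nonzero at an endpoint. For example, the best error of a linear spline with at most $K$ nonrandom knots is of order

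$$K^{-4}+(Kn^4)^{-20/97}+n^{-8/9}.$$

Thus an unmodified linear penalized spline reaches the rate of a cubic regression spline. It needs of the order of $n^{14/45}$ knots to do so, although $n^{2/9}$ suffice to approximate the function to that accuracy. Section 3 states the general result and Section 4 gives the knots. Section 5 shows, under nondegeneracy conditions on the function, that derivative penalties admit no such improvement.

## 2. SPLINE ESTIMATORS WITH ARBITRARY KNOTS

### 2·1. *Notation and model assumptions*

We observe $Y_i=f(x_i)+\varepsilon_i$ $(i=1,\ldots,n)$ at fixed points of $[0,1]$. The errors are uncorrelated, with mean zero and variance $\sigma^2>0$. Let $Q_n$ be the empirical distribution of the design. We write $\langle\cdot,\cdot\rangle_n$ and $\|\cdot\|_n$ for the inner product and norm of $L_2(Q_n)$, and $\|\cdot\|$ for the norm of $L_2[0,1]$. The design is roughly uniform in the following sense.

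(A1) There is a constant $\rho$ such that, for all large $n$, $\rho^{-1}|I|\le Q_n(I)\le\rho|I|$ for every interval $I\subset[0,1]$ of length $|I|\ge n^{-1/2}$.

This holds for equidistant points. By Bernstein's inequality, it also holds almost surely for a random sample from a density bounded away from zero and infinity.

The degree $p\ge0$ is fixed and $m=p+1$. We write $A\lesssim B$ if $A\le CB$ for all large $n$, and $A\asymp B$ if also $B\lesssim A$. The constant and the threshold for $n$ may depend on $p$, $\sigma$, $f$ and the constants in (A1), but never on the knots or the penalty parameter.

### 2·2. *Two penalties*

Take knots $0=\kappa_0<\kappa_1<\cdots<\kappa_L<\kappa_{L+1}=1$, where $L\ge0$ is called the number of knots. Their mesh ratio is the largest gap $\kappa_{j+1}-\kappa_j$ divided by the smallest. Put $\phi_t(x)=(x-t)^p1(x\ge t)/p!$. Every spline of degree $p$ with these knots has a unique representation

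$$s=P+\sum_{j=1}^L\alpha_j\phi_{\kappa_j},\qquad P\in\mathcal P,$$

where $\mathcal P$ denotes the polynomials of degree at most $p$. For $\lambda>0$, the estimator $\hat f$ minimizes $\sum_i\{Y_i-s(x_i)\}^2+\lambda J(s)$ over these splines. We consider

$$J(s)=\sum_{j=1}^L\alpha_j^2,\qquad\text{and}\qquad J(s)=\|s^{(q)}\|^2\quad(1\le q\le p).$$

Following Xiao (2019), we call the first estimator a T-spline and the second an O-spline; see Ruppert et al. (2003) and O'Sullivan (1986), respectively. Regression splines are limits as $\lambda\to0$, so admitting them would change none of the infima below.

In both cases the fitted values are $SY$, for a symmetric matrix $S$ with eigenvalues in $[0,1]$, and

$$\mathrm{AMSE}(\hat f)=E\|\hat f-f\|_n^2=\|f-Sf\|_n^2+\frac{\sigma^2}{n}\operatorname{tr}(S^2).\tag{1}$$

## 3. SMALLEST AVERAGE MEAN SQUARED ERROR WITH THE RIDGE PENALTY

For $1\le K,M\le\infty$, let $R_n(K,M)$ be the infimum of (1) over all T-splines with at most $K$ knots, mesh ratio at most $M$ and any $\lambda>0$. The knots and $\lambda$ may depend on the design, on $\sigma$ and on $f$, but not on the errors. Define

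$$\beta=4m+2-\frac{2}{2m+1},\qquad \gamma=4m+2+\frac1m-\frac{4}{2m+1},$$

$$\Psi_n(K,M)=K^{-2m}+(Kn^{2m})^{-2/\gamma}+(Mn^{2m})^{-2/\beta}+n^{-4m/(4m+1)}.\tag{2}$$

**THEOREM 1.** *Assume (A1). The following bounds are uniform in $K$ and $M$.*

*(a) If $f\in C^m[0,1]$ and $f\notin\mathcal P$, then $R_n(K,M)\gtrsim K^{-2m}+n^{-4m/(4m+1)}$. If moreover $f^{(m)}(0)\ne0$ or $f^{(m)}(1)\neq0$, then*
$$R_n(K,M)\gtrsim\Psi_n(K,M).$$

*(b) If $f\in C^{2m}[0,1]$, then*
$$R_n(K,M)\lesssim\Psi_n(K,M).$$
*This bound is attained, uniformly over bounded subsets of $C^{2m}[0,1]$, by knots and a penalty parameter that depend only on $n$, $K$, $M$ and $p$.*

The first term of (2) is the classical approximation error with free knots (Barrow & Smith, 1978). The last is the optimal rate of Stone (1982) for functions with $2m$ derivatives. Part (b) shows that T-splines attain it without boundary conditions on $f$. Part (a) shows that they cannot exceed it at any $f\in C^m[0,1]$ outside $\mathcal P$, however smooth. The two middle terms measure the boundary bias that remains when the number of knots or the mesh ratio is limited. Comparing the four terms gives the following.

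**COROLLARY 1.** *Assume (A1), and let $f\in C^{2m}[0,1]$ with $f^{(m)}(0)\ne0$ or $f^{(m)}(1)\ne0$.*

*(a) For fixed finite $M$, the best rate is $n^{-(2m+1)/(2m+2)}$. It is attainable if and only if $K\gtrsim n^{(2m+1)/\{4m(m+1)\}}$.*

*(b) The rate $n^{-4m/(4m+1)}$ is attainable if and only if $K\gtrsim n^{a_K}$ and $M\gtrsim n^{a_M}$, where*

$$a_K=\frac{2}{4m+1}\max\left(1,\frac{2m^2-m+1}{2m+1}\right),\qquad a_M=\frac{2m(2m-1)}{(2m+1)(4m+1)}.$$

Table 1. *Exponents $a$ of the rate $n^{-a}$ for T-splines, and the exponents in Corollary 1(b)*

| $p$ | Claeskens et al. (2009) | Best with bounded mesh ratio | Best over all knots | $a_K$ | $a_M$ |
|---|---|---|---|---|---|
| 0 | 2/3 | 3/4 | 4/5 | 2/5 | 2/15 |
| 1 | 4/5 | 5/6 | 8/9 | 14/45 | 4/15 |
| 2 | 6/7 | 7/8 | 12/13 | 32/91 | 30/91 |
| 3 | 8/9 | 9/10 | 16/17 | 58/153 | 56/153 |

For these functions, a large number of knots is therefore strictly better than the usual $K\asymp n^{1/(2m+1)}$. When $p\ge1$ and $M=\infty$, there are breakpoints at

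$$K\asymp n^{(2m+1)/(4m^2+4m-1)}\qquad\text{and}\qquad K\asymp n^{a_K}.$$

Below the first, the error is of the order of the approximation error. Between the two, it continues to fall, but only as $K^{-2/\gamma}$. Above the second, its order is constant. For linear splines the breakpoints are $n^{5/23}$ and $n^{14/45}$.

The proof also locates the additional knots. For instance, if $p=1$ and $f''(0)\ne0$, any T-spline with error $O(n^{-8/9})$ has at least a constant multiple of $n^{14/45}$ knots within distance $O(n^{-8/45})$ of zero; see (9) and (10).

## 4. KNOTS THAT ATTAIN THE BOUND

The construction has a simple motivation. If the knot spacing near $t$ is $\delta(t)$, a spline close to $f$ has $\alpha_j\approx\delta(\kappa_j)f^{(m)}(\kappa_j)$, so its penalty is about $\int\delta\{f^{(m)}\}^2$. Crowding the knots near an endpoint thus relaxes the penalty there. The critical behaviour is $\delta(t)\propto t^{m-1/2}$. We use one exponent on either side of $m-1/2$, which avoids logarithmic losses.

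Choose a target accuracy $r\in[n^{-1/2},1]$ and a number $\mu\ge0$. Put

$$z=r^{2/(2m+1)},\qquad D(t)=z+t(1-t),\qquad \omega(t)=1+\frac{\mu}{\mu D(t)^{m-1/4}+\{D(t)/z\}^{m-3/4}}.$$

The knots are equally spaced quantiles of $\omega$:

$$L+1=\Big\lceil r^{-1/m}\int_0^1\omega\Big\rceil,\qquad \Delta=\frac1{L+1}\int_0^1\omega,\qquad\int_0^{\kappa_j}\omega=j\Delta.\tag{3}$$

They are equidistant when $\mu=0$.

**THEOREM 2.** *The following statements hold uniformly in $r$, $\mu$ and $h$.*

*(a) The knots (3) have mesh ratio at most $1+\mu$, and $L\le Cr^{-1/m}(1+\mu z)$, where $C$ depends only on $m$.*

*(b) Assume (A1), and let $\lambda=nh^{2m}/\Delta$ with $n^{-1/(2m+1)}\le h\le z^{1/2}$. Then the T-spline with knots (3) satisfies*

$$\operatorname{tr}(S^2)\lesssim h^{-1},\qquad\|f-Sf\|_n\lesssim r+h^{2m}\left(1+\frac{z^{1/2-m}}{1+\mu}\right),$$

*uniformly for $f$ in a bounded subset of $C^{2m}[0,1]$.*

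The rate $n^{-4m/(4m+1)}$ results from $h=n^{-1/(4m+1)}$, $r=h^{2m}$ and $1+\mu=n^{a_M}$. The knots need not be adapted to the design, and no smoothness of a design density is required.

## 5. PENALIZED SPLINES WITH A DERIVATIVE PENALTY

A derivative penalty does not change when knots are added, so the mechanism of Section 4 is not available. One might instead try to reduce the boundary bias by removing knots near the endpoints. The next theorem shows that neither this nor any other arrangement improves the rate in Theorem 1(a) of Claeskens et al. (2009).

**THEOREM 3.** *Assume (A1) and $1\le q\le p$. Let $f\in C^{p+1}[0,1]$ be such that $f^{(p+1)}$ has no zero in $[0,1]$, and $f^{(q)}(0)\ne0$ or $f^{(q)}(1)\ne0$. Then the O-spline satisfies*

$$\inf\mathrm{AMSE}(\hat f)\asymp n^{-(2p+2)/(2p+3)},$$

*where the infimum is over all nonrandom knot sequences, of any length and mesh ratio, and all $\lambda>0$.*

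For $f(x)=e^x$ and cubic splines, the best possible rate is thus $n^{-8/9}$ with each derivative penalty and $n^{-16/17}$ with the ridge penalty. The spline spaces available to the two estimators are the same.

## 6. DISCUSSION

For the functions in Theorem 3, restricting O-splines to a bounded mesh ratio costs nothing in rate, and a small number of knots is optimal among all choices. For T-splines and the functions in Corollary 1, each of these restrictions costs a power of $n$, and (2) gives that power.

Our results concern orders of magnitude, and do not show at what sample sizes the gain becomes visible. The lower bounds allow tuning with knowledge of $f$, but do not cover knots or penalty parameters computed from the responses. We have also not determined the analogue of (2) for smoothness strictly between $m$ and $2m$, or the exact order when $f^{(m)}$ vanishes at both endpoints and $K$ or $M$ is restricted.

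## APPENDIX. TECHNICAL DETAILS

Put $\tau=\lambda/n$ and $\eta=(2m+1)n^{-1/2}$. A subscript $I$ on a norm or inner product restricts the integral to $I$, without renormalization. Intervals in a partition are taken to be disjoint.

With $J(\cdot,\cdot)$ the bilinear form of the penalty, the fit $g$ to data $y$ is characterized by

$$\langle y-g,s\rangle_n=\tau J(g,s)\quad\text{for every spline }s.\tag{4}$$

Consequently,

$$\langle y,Sy\rangle_n=\max_s\{2\langle y,s\rangle_n-\|s\|_n^2-\tau J(s)\}.\tag{5}$$

Since $S$ reproduces constants, $\operatorname{tr}(S^2)\ge1$. We use three standard results.

(R1) For $t_0<\cdots<t_m$, the function $\sum_{i=0}^m\phi_{t_i}\prod_{l\ne i}(t_l-t_i)^{-1}$ is a positive multiple of the B-spline with these knots. It is nonnegative and vanishes outside $[t_0,t_m]$ (de Boor, 2001, Ch. IX).

(R2) If $f\in C^m[0,1]$ and all gaps between knots are of exact order $\delta$, there is a spline $s_0$ with $\sup|f^{(k)}-s_0^{(k)}|\lesssim\delta^{m-k}$ for $0\le k\le p$ (de Boor & Fix, 1973).

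(R3) Let $\Phi$ have compact support and be of class $C^m$ on each side of a point, up to that point. Suppose that its derivatives of order less than $p$ are continuous there and that $\Phi^{(p)}$ jumps by $A$. If $p=0$, let $\Phi$ equal one of its one-sided limits at the point. The Euler–Maclaurin formula gives
$$\Big|\sum_{j\in\mathbb Z}\Phi(j)-\int\Phi\Big|\le C_m\Big(|A|+\int|\Phi^{(m)}|\Big).$$

We first prove three lemmas.

**LEMMA 1.** *Assume (A1) and let $I\subset[0,1]$ be an interval with $|I|\ge\eta$.*

*(a) For $P\in\mathcal P$, $\|P\|_{n,I}\asymp\|P\|_I$.*

*(b) If $f\in C^m[0,1]$ and $|f^{(m)}|\ge c_0$ on $I$, for a fixed $c_0>0$, then every spline $s$, with coefficients $\alpha_j$, satisfies*

$$1\lesssim|I|^{-m-1/2}\|f-s\|_{n,I}+|I|^{-1}\sum_{\kappa_j\in I}|\alpha_j|.\tag{6}$$

*Proof.* Divide $I$ into $2m+1$ equal parts. Given a function $u$, choose in each odd-numbered part a design point at which $|u|$ is smallest. This gives points $y_0<\cdots<y_m$, at least $|I|/(2m+1)$ apart, with $|u(y_k)|\lesssim|I|^{-1/2}\|u\|_{n,I}$ by (A1).

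For $u=P$, Lagrange interpolation yields $|I|^{1/2}\sup_I|P|\lesssim\|P\|_{n,I}$. The reverse inequality follows from (A1), and $\|P\|_I\asymp|I|^{1/2}\sup_I|P|$ by scaling. This proves (a).

For (b), take $u=f-s$ and apply the divided difference at $y_0,\ldots,y_m$ to $f=u+s$. Its weights are $O(|I|^{-m})$, and its value at $f$ is at least $c_0/m!$ in modulus. It annihilates $\mathcal P$ and each $\phi_{\kappa_j}$ with $\kappa_j\notin I$. The other $\phi_{\kappa_j}$ are bounded by $|I|^p$ on $I$. □

**LEMMA 2.** *Assume (A1). Let a fixed interval $I_0\subset(0,1)$ be divided into $N$ equal cells of length $\ell\ge\eta$. Suppose that at least half of the cells contain at least $\nu\ge1$ knots each. Then*

$$\operatorname{tr}(S^2)\gtrsim\begin{cases}\min[\ell^{-1},\{\nu/(\tau\ell)\}^{1/(2m)}]&\text{for T-splines},\\ \min\{\ell^{-1},\tau^{-1/(2q)}\}&\text{for O-splines}.\end{cases}$$

*Proof.* Call these cells good. Write the claimed bound as $1/H_0$, and put $k=\lceil H_0/\ell\rceil$, $k'=8(2m+1)k$ and $H=k'\ell\asymp H_0$. If $k'>N/4$, then $H\gtrsim1$ and the bound $\operatorname{tr}(S^2)\ge1$ suffices.

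Otherwise form $\lfloor N/k'\rfloor$ blocks of $k'$ consecutive cells. Together they contain at least $N/4$ good cells. Blocks with fewer than $k'/8$ good cells account for at most $N/8$ of these. Hence at least $N/(8k')\gtrsim1/H$ blocks contain $(2m+1)k$ or more good cells.

In such a block, arrange the first $(2m+1)k$ good cells in $2m+1$ consecutive groups of $k$. Let $G_0,\ldots,G_m$ be the sets of knots in the odd-numbered groups. Each has at least $k\nu$ elements, and the sets are at least $k\ell\asymp H$ apart. Let $s$ be the average, over $(t_0,\ldots,t_m)\in G_0\times\cdots\times G_m$, of

$$H\sum_{i=0}^m\phi_{t_i}\prod_{l\ne i}(t_l-t_i)^{-1}.$$

By (R1), $s$ vanishes outside the block. In the gap between $G_0$ and $G_1$ only the term $i=0$ is present, so $s\gtrsim1$ on the right half of that gap. By (A1), $\|s\|_n^2\gtrsim H$.

The coefficient of $s$ at a knot in $G_i$ is $O(H^{1-m}/|G_i|)$. For the ridge penalty, therefore,
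$$J(s)\lesssim H^{2-2m}/(k\nu)\asymp H^{1-2m}\ell/\nu.$$
For the derivative penalty, $|s^{(q)}|\lesssim H^{-q}$ and $J(s)\lesssim H^{1-2q}$. In both cases $\tau J(s)\le C\|s\|_n^2$, by the choice of $H$.

Splines from different blocks have disjoint supports and disjoint sets of active knots. The last inequality therefore holds for every $y$ in their span, which has dimension $\gtrsim1/H$ in $L_2(Q_n)$. Taking $s=y/(1+C)$ in (5) gives $\langle y,Sy\rangle_n\ge\|y\|_n^2/(1+C)$ on the span. The number of eigenvalues of $S$ that are at least $1/(1+C)$ is thus $\gtrsim1/H$. □

**LEMMA 3.** *Assume (A1), and let $f\in C^m[0,1]$, $f\notin\mathcal P$. For either estimator, put $r^2=\mathrm{AMSE}(\hat f)$ and let $\alpha_j$ be the coefficients of $g=E(\hat f)$. If $r$ is below a sufficiently small constant, the following statements hold.*

*(a) A fixed interval $I_0$ with closure in $(0,1)$ can be divided into equal cells of length $\ell\asymp r^{1/m}$, $\ell\ge\eta$, such that at least half of the cells $I$ satisfy $\sum_{\kappa_j\in I}|\alpha_j|\gtrsim\ell$.*

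*(b) For fixed $c_0>0$, there is $z\asymp r^{2/(2m+1)}$, $z\ge\eta$, such that $\sum_{\kappa_j\in I}|\alpha_j|\gtrsim z$ for every interval $I$ of length $z$ on which $|f^{(m)}|\ge c_0$.*

*Proof.* By (1), $\|f-g\|_n\le r$ and $r\ge\sigma n^{-1/2}$. Choose $I_0$ on which $|f^{(m)}|$ is bounded away from zero. Divide it into $N$ equal cells of length $\ell\in[C_1r^{1/m},2C_1r^{1/m}]$. For large $C_1$ we have $\ell\ge\eta$. At least half of the cells satisfy $\|f-g\|_{n,I}^2\le2r^2/N$. On these the first term on the right of (6) is $O(C_1^{-m})$, which proves (a) for large $C_1$.

For (b), take $z=C_2r^{2/(2m+1)}$ with $C_2$ large. Then $z\ge\eta$, and the same term is at most $C_2^{-m-1/2}$. □

*Proof of Theorem 1(a).* Take any admissible knots and $\lambda$, and use the notation of Lemma 3. Since $\Psi_n\le4$, we may assume that $r$ is small. By Lemma 3(a), at least half of the cells contain a knot, so

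$$K\gtrsim r^{-1/m}.\tag{7}$$

This gives the first term of (2). The other three amount to

$$n^{2m}\gtrsim r^{-(4m+1)},\qquad Kn^{2m}\gtrsim r^{-\gamma},\qquad Mn^{2m}\gtrsim r^{-\beta}.\tag{8}$$

By (4), $f-g$ is orthogonal to $\mathcal P$ in $L_2(Q_n)$, and $\tau\alpha_j=\langle f-g,\phi_{\kappa_j}\rangle_n$. In particular, $|\alpha_j|\le r/\tau$. Each cell singled out in Lemma 3(a) therefore contains at least a constant multiple of $\ell\tau/r$ knots. It also contains at least one knot, and at least $\lfloor\ell/\delta_{\max}\rfloor$ knots, where $\delta_{\max}$ is the largest gap. Lemma 2 applies with

$$\nu\asymp\max(1,\ \ell\tau/r,\ \ell/\delta_{\max}).$$

As $nr^2\gtrsim\operatorname{tr}(S^2)$, there are two cases, according to which term attains the minimum in Lemma 2. In the first, $nr^2\gtrsim r^{-1/m}$, that is, $n^{2m}\gtrsim r^{-(4m+2)}$. Then (8) follows from (7), because $M\ge1$, $\beta<4m+2$ and $\gamma<4m+2+1/m$. In the second case,

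$$n^{2m}r^{4m}\gtrsim\max\left(\frac1{\tau r^{1/m}},\ \frac1r,\ \frac1{\tau\delta_{\max}}\right).\tag{9}$$

The middle entry gives the first inequality in (8). No endpoint condition has been used so far, and the first assertion of (a) is proved.

Now let $f^{(m)}(0)\ne0$. Take $z$ from Lemma 3(b) with $c_0=|f^{(m)}(0)|/2$, and let $K_0$ be the number of knots in $(0,z]$. For such a knot, $\phi_{\kappa_j}(x)-(x-\kappa_j)^p/p!$ vanishes outside $[0,z]$ and is bounded by $z^p$. Orthogonality to $\mathcal P$ and (A1) give
$$\tau|\alpha_j|\lesssim rz^{m-1/2}\asymp z^{2m}.$$
By Lemma 3(b), the sum of these $|\alpha_j|$ is $\gtrsim z$. Hence

$$\tau\lesssim K_0z^{2m-1}.\tag{10}$$

If instead $f^{(m)}(1)\ne0$, the same argument applies to $[1-z,1]$ with $\phi_{\kappa_j}$ itself.

Finally, $K_0\le K$ and $K_0\le Mz/\delta_{\max}$. Inserting (10) into the first and third entries of (9) gives

$$Kn^{2m}\gtrsim r^{-4m-1/m}z^{1-2m}\asymp r^{-\gamma},\qquad Mn^{2m}\gtrsim r^{-4m}z^{-2m}\asymp r^{-\beta}.\qquad\square$$

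*Proof of Theorem 2.* Since $D(t)\asymp z+\min(t,1-t)$,

$$\int_0^1D^{-a}\lesssim1\quad(0\le a<1),\qquad\int_0^1D^{-a}\lesssim z^{1-a}\quad(a>1).\tag{11}$$

The bound on the mesh ratio follows from $1\le\omega\le1+\mu$. For $m=1$ we use $\omega\le1+D^{-3/4}$, and for $m\ge2$ we use $\omega\le1+\mu(D/z)^{3/4-m}$. In both cases (11) gives $\int\omega\le C(1+\mu z)$. This proves (a).

For (b), put $\delta=\Delta/\omega$ and note that $\tau=h^{2m}/\Delta$. We have $\delta\le\Delta\le r^{1/m}\le z$ and $\eta\lesssim z$. The property $|F^{(k)}|\lesssim FD^{-k}$ $(1\le k\le m)$ of a positive function $F$ holds for $D$ and for constants. It is preserved by sums, products, fixed real powers and multiplication by arbitrary positive numbers. Therefore, uniformly in $r$ and $\mu$,

$$|\delta^{(k)}|\lesssim\delta D^{-k}\qquad(0\le k\le m).\tag{12}$$

In particular, $D$ and $\delta$ vary by bounded factors on intervals of length $O(z)$, so $\kappa_{j+1}-\kappa_j\asymp\delta(\kappa_j)$. Comparing sums with integrals, over the knot intervals and over cells of length of order $\eta$, we obtain from (11) and (A1) that

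$$\sum_{j=1}^L\delta(\kappa_j)D(\kappa_j)^{-3/4}\lesssim1,\qquad\|D^{-1/4}\|_n\lesssim1.\tag{13}$$

*Step 1: the variance.* If $y$ is orthogonal to $\mathcal P$ in $L_2(Q_n)$, dropping $-\|s\|_n^2$ from (5) gives $\langle y,Sy\rangle_n\le\tau^{-1}\sum_j\langle y,\phi_{\kappa_j}\rangle_n^2$. Let $V$ be any subspace of $L_2(Q_n)$ containing $\mathcal P$. Computing the trace in orthonormal bases of $V$ and its orthogonal complement gives

$$\operatorname{tr}(S^2)\le\operatorname{tr}(S)\le\dim V+\tau^{-1}\sum_j\min_{v\in V}\|\phi_{\kappa_j}-v\|_n^2.\tag{14}$$

Divide $[0,1]$ into $N=\lceil1/h\rceil$ intervals $I$ with equal values of $\int_ID^{-1/2}$. These values are of exact order $h$. As $|D'|\le1$, the function $D^{1/2}$ changes by $O(h)=O(z^{1/2})$ on $I$, so $D$ is within a bounded factor of a number $D_I$ there. It follows that
$$|I|\asymp hD_I^{1/2}\gtrsim hz^{1/2}\ge n^{-3/(4m+2)}\ge n^{-1/2},$$
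and hence $Q_n(I)\lesssim|I|$.

Let $V$ be spanned by the piecewise polynomials of degree at most $p$ on this partition, together with one $\phi_{\kappa_j}$ from each interval that contains a knot. Then $\dim V\le(m+1)N$. Since $\omega\lesssim D^{-m}$, the number of remaining knots in $I$ is at most
$$\Delta^{-1}\int_I\omega\lesssim|I|D_I^{-m}/\Delta.$$
Each contributes $O(|I|^{2m-1})$ to the sum in (14). The contribution of $I$ is thus $O(h^{2m}/\Delta)=O(\tau)$, and $\operatorname{tr}(S^2)\lesssim N\lesssim1/h$.

*Step 2: reduction of the bias.* We use the source-condition argument of Tikhonov regularization. Suppose that $\tilde u$ is orthogonal to $\mathcal P$ in $L_2(Q_n)$, and that a spline $s$ has coefficients

$$\alpha_j=\tau^{-1}\langle\tilde u,\phi_{\kappa_j}\rangle_n.\tag{15}$$

Then $S(s+\tilde u)=s$ by (4). Hence $f-Sf=(f-s)-S(f-s)+S\tilde u$, and

$$\|f-Sf\|_n\le\|f-s\|_n+\|\tilde u\|_n.\tag{16}$$

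*Step 3: construction of $\tilde u$.* Fix a smooth function $\chi_0$ that equals 0 on $(-\infty,1/2]$ and 1 on $[1,\infty)$. Put

$$\chi(t)=\chi_0\{t(1-t)/z\},\qquad G=\chi f^{(m)},\qquad u=(-1)^m\tau(\delta G)^{(m)}.$$

The derivatives of $\chi$ vanish unless $D\le2z$, so $|G^{(k)}|\lesssim D^{-k}$ for $k\le m$. Since $G$ vanishes near both endpoints, integration by parts gives

$$\int_0^1uP=0\quad(P\in\mathcal P),\qquad\int_0^1u\phi_t=\tau\delta(t)G(t).\tag{17}$$

By (12), $|u|\lesssim\tau\delta D^{-m}=h^{2m}\omega^{-1}D^{-m}$. For $\mu\le1$ we use $\omega^{-1}\le1$. For $\mu>1$ we use
$$\omega^{-1}D^{-m}\le D^{-1/4}+\mu^{-1}z^{3/4-m}D^{-3/4}.$$
In both cases (11) yields

$$\|u\|\lesssim h^{2m}\{1+z^{1/2-m}/(1+\mu)\}.\tag{18}$$

Divide $[0,1]$ into equal cells of length between $\eta$ and $2\eta$. On each cell $I$, let $\tilde u$ be the element of $\mathcal P$ for which $\langle\tilde u,P\rangle_{n,I}=\int_IuP$ for all $P\in\mathcal P$. It exists by Lemma 1(a), and taking $P=\tilde u$ shows that $\|\tilde u\|_{n,I}\lesssim\|u\|_I$. Thus $\|\tilde u\|_n\lesssim\|u\|$, and $\tilde u$ is orthogonal to $\mathcal P$ by (17).

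Define $\alpha_j$ by (15). The function $\phi_{\kappa_j}$ is a polynomial on every cell except the cell $I$ containing $\kappa_j$, where it is $O(\eta^p)$. By (17),

$$|\alpha_j-\delta(\kappa_j)G(\kappa_j)|\lesssim\tau^{-1}\eta^{p+1/2}\|u\|_I\lesssim\eta^m\delta(\kappa_j)D(\kappa_j)^{-m}.\tag{19}$$

*Step 4: construction of $s$.* Fix a smooth function $\theta$ that equals 1 on $[0,1/3]$ and 0 on $[2/3,1]$, and put
$$\psi_t(x)=\phi_t(x)-\theta(t)(x-t)^p/p!.$$
For $t\le1/3$ this vanishes unless $x<t$, and for $t\ge2/3$ it vanishes unless $x\ge t$. Where it is nonzero in these two ranges, $D(x)\le D(t)$ and $|x-t|\lesssim D(t)$. In the middle range, $D(t)\ge2/9$ and $D(x)\le5/4$. So for $t\ne x$ and $0\le k\le m$,

$$|\partial_t^k\psi_t(x)|\lesssim D(t)^{p-k}1\{D(x)\le6D(t)\}\lesssim D(t)^{p-k+1/4}D(x)^{-1/4}.\tag{20}$$

For $k=0$ this also holds at $t=x$.

By Taylor's formula, $f=P+\int_0^1f^{(m)}(t)\psi_t\,dt$ for some $P\in\mathcal P$. The spline $s=P+\sum_j\alpha_j\psi_{\kappa_j}$ has the coefficients (15), and $f-s=E_1-E_2-E_3$, where

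$$E_1=\int_0^1\{1-\chi(t)\}f^{(m)}(t)\psi_t\,dt,$$
$$E_2=\sum_j\delta(\kappa_j)G(\kappa_j)\psi_{\kappa_j}-\int_0^1G(t)\psi_t\,dt,$$
$$E_3=\sum_j\{\alpha_j-\delta(\kappa_j)G(\kappa_j)\}\psi_{\kappa_j}.$$

The integral in $E_1$ is over a set of length $O(z)$ on which $D\le2z$. By (20), $|E_1|\lesssim z^m1(D\le12z)$, and so $\|E_1\|_n\lesssim z^{m+1/2}=r$.

For $E_2$, fix $x$ and change variable to $y=\int_0^t\delta^{-1}$, which maps $\kappa_j$ to $j$. With $\Phi(y)=\delta(t)G(t)\psi_t(x)$, extended by zero, we have $E_2(x)=\sum_j\Phi(j)-\int\Phi$. The function $\Phi$ satisfies the conditions of (R3), with $|A|=\delta(x)^m|G(x)|\lesssim\Delta^m$. Since $d/dy=\delta\,d/dt$, the bounds (12) and (20) and those on $G$ give
$$|\Phi^{(m)}(y)|\lesssim\delta(t)^{m+1}D(t)^{-3/4}D(x)^{-1/4}.$$
Integrating with $dy=dt/\delta(t)$, we find $|E_2(x)|\lesssim\Delta^mD(x)^{-1/4}$. By (13), $\|E_2\|_n\lesssim\Delta^m\le r$.

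Lastly, (19), (20) and (13) give $|E_3|\lesssim\eta^mD^{-1/4}$, so $\|E_3\|_n\lesssim n^{-1/2}\le r$.

Thus $\|f-s\|_n\lesssim r$, and (16) and (18) complete the proof. The constants depend on $f$ only through a bound on its $C^{2m}$ norm. □

*Proof of Theorem 1(b).* Put $r^2=C_0\Psi_n(K,M)$, where $C_0\ge1$ will depend only on $m$. If $r>1$, use no knots; the polynomial fit has error $O(1)=O(\Psi_n)$. Otherwise $n^{-2m/(4m+1)}\le r\le1$, and we apply Theorem 2 with

$$1+\mu=\max(1,\ n^{-2m}r^{-\beta}),\qquad h=\max\{(nr^2)^{-1},\ r^{1/m}\}.$$

The third term of (2) ensures that $1+\mu\le M$. Since $\gamma=\beta+1/m-2/(2m+1)$, the first two terms ensure that

$$L\le C(r^{-1/m}+n^{-2m}r^{-\gamma})\le C(C_0^{-1/(2m)}+C_0^{-\gamma/2})K\le K$$

for large $C_0$. The knots are therefore admissible.

Next, $h^{2m+1}\ge(nr^2)^{-1}r^2=1/n$. Also $h^{2m}\le r$, by the lower bound on $r$, and hence $h\le z^{1/2}$. For the two possible values of $h$, the quantity $h^{2m}z^{1/2-m}/(1+\mu)$ is at most $r$ and $rz$, respectively. Theorem 2(b) now gives squared bias $O(r^2)$ and average variance $O\{1/(nh)\}=O(r^2)$. □

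*Proof of Theorem 3.* For the upper bound, take $L\asymp n^{1/(2m+1)}$ equidistant knots and let $\lambda\to0$. By (R2), the limiting error is $O(L^{-2m}+L/n)$.

For the lower bound, use the notation of Lemma 3. We may assume that $r$ is small and, by symmetry, that $f^{(q)}(0)\ne0$. Lemma 3(a) and Lemma 2 with $\nu=1$ give
$$nr^2\gtrsim\min\{r^{-1/m},\tau^{-1/(2q)}\}.$$
It is therefore enough to prove that $\tau\le r^{2q/m}$ when $r$ is small. Suppose the contrary. With $z$ from Lemma 3(b) for $c_0=\min|f^{(m)}|$, we then have

$$\tau\gtrsim z^{2q+q/m}.\tag{21}$$

We first show that $g^{(q)}$ is close to $f^{(q)}$. Every interval of length $z$ contains a knot, so there is a subsequence $0=t_0<t_1<\cdots$ of the knots, ending at 1, whose gaps are all of exact order $z$. Let $s_0$ be the spline given by (R2) for this subsequence. Put $v=g-s_0$ and $U=\|v^{(q)}\|$. Then $\|v\|_n\lesssim z^m$, and (4) gives

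$$U^2=\tau^{-1}\langle f-g,v\rangle_n-\int s_0^{(q)}v^{(q)}\lesssim z^{3/2}+zU+\Big|\int f^{(q)}v^{(q)}\Big|.\tag{22}$$

Here we used $rz^m/\tau\lesssim z^{2m+1/2-2q-q/m}\le z^{3/2}$, which follows from (21) and $q\le m-1$.

Put $w=z^{(2q+2)/(2q+1)}$. Then $w\ge z^{4/3}\gtrsim\eta$ and $w^{q+1/2}=z^{q+1}\ge z^m$. Mollify the Lipschitz function $f^{(q)}$ at scale $w$, and cut it off smoothly within distance $O(w)$ of the endpoints. The result is a smooth function $F$ with compact support in $(0,1)$ such that
$$\|f^{(q)}-F\|\lesssim w^{1/2},\qquad\|F^{(q)}\|\lesssim w^{1/2-q}.$$

On a cell $I$ of length between $\eta$ and $2\eta$, the function $v$ differs from its Taylor polynomial of degree $q-1$ by $O(\eta^{q-1/2}\|v^{(q)}\|_I)$. Applying Lemma 1(a) to that polynomial and summing squares over the cells gives $\|v\|\lesssim\|v\|_n+\eta^qU$. Integration by parts now yields

$$\Big|\int f^{(q)}v^{(q)}\Big|\lesssim w^{1/2}U+w^{1/2-q}(z^m+\eta^qU)\lesssim w^{1/2}U+w.$$

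By (22), $U^2\lesssim w+w^{1/2}U$. Hence $U\lesssim w^{1/2}$, and $\|g^{(q)}-f^{(q)}\|\lesssim w^{1/2}$.

We now test (4) at the boundary. Let $B$ be the B-spline of degree $p-q$ with knots $t_1,\ldots,t_{m-q+1}$, normalized so that $0\le B\le1$ and $\int B\asymp z$. Let $s$ be its $q$-fold antiderivative that vanishes to the right of these knots. Then $s$ is an admissible spline, it is supported within distance $O(z)$ of zero, and $|s|\lesssim z^q$. Thus $\|s\|_n\lesssim z^{q+1/2}$.

Since $f^{(q)}(0)\ne0$ and $w/z\to0$ as $z\to0$, for small $z$ we have
$$\Big|\int g^{(q)}B\Big|\ge cz-C(wz)^{1/2}\gtrsim z.$$
By (4),
$$\tau z\lesssim|\langle f-g,s\rangle_n|\lesssim rz^{q+1/2}\asymp z^{m+q+1}.$$
So $\tau\lesssim z^{m+q}\le z^{2q+1}$. As $q<m$, this contradicts (21) when $z$ is small. □
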